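\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[indent=10pt]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}

\title{A one-chart proof of the support theorem\\ for 1-Wasserstein optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ng's theorem that optimal plans for the $1$-Wasserstein distance in $\R^n$ are supported on closed $(n+1)$-rectifiable sets. The proof rests on the parallelogram law and produces a single global Lipschitz chart. It also shows that the stretch set of a nonconstant Lipschitz map $\R^n\to\R^m$ is $(n+m)$-rectifiable.
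\end{abstract}

\section{Introduction}

In Monge's transport problem, moving a unit of mass costs the distance it travels. To state Kantorovich's version of the problem, let $\mathcal P_1(\R^n)$ be the set of Borel probability measures on $\R^n$ with finite first moment. A \textit{transport plan} between $\mu,\nu\in\mathcal P_1(\R^n)$ is a measure $\pi$ on $\R^n\times\R^n$ with marginals $\mu$ and $\nu$. It is \textit{optimal} if it attains the $1$-Wasserstein distance
$$\mathcal W_1(\mu,\nu):=\inf_\pi\int|x-y|\,d\pi(x,y).$$
Background can be found in Villani's book \cite{Villani}.

Ng \cite{Ng} showed that the support of an optimal plan always lies in a closed $(n+1)$-rectifiable set, namely the stretch set of a Kantorovich potential $f$. The argument there decomposes the stretch set along rays, cuts the rays by countably many hyperplanes, and sorts them by length. A Lipschitz estimate for the ray directions then yields countably many charts.

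The proof given here replaces these steps by one observation:
\begin{center}
\textit{on the stretch set, $x-y$ is a $1$-Lipschitz function of $\bigl(x+y,\ f(x)-f(y)\bigr)\in\R^{n+1}$.}
\end{center}
Since $x+y$ and $x-y$ determine $(x,y)$ linearly, this gives one chart for the whole set. Checking the observation takes two lines, and these work equally well for vector valued $f$, which answers Question 2 of \cite{Ng} affirmatively.

The argument has two antecedents. The first is Minty's idea \cite{Minty} of writing $x-y$ as a function of $x+y$ on a monotone set. McCann, Pass and Warren \cite{MPW} applied it locally to nondegenerate $C^2$ costs, and Pass \cite[Theorem 2.3]{Pass} obtained local charts of dimension $2n-\rho$ at points where the mixed Hessian of a $C^2$ cost has rank $\rho$. Off the diagonal the distance cost is smooth with $\rho=n-1$, so localizing Pass's argument is another route to the rectifiability of the support. That route needs adapted coordinates at each point, an error estimate for the Hessian, and a countable covering.

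The second is the estimate for ray directions in the Monge problem, as in Caffarelli, Feldman and McCann \cite{CFM}, and its vector valued version due to Ciosmak \cite[Lemma 3]{Ciosmak}. The device of adding two squared Lipschitz inequalities appears in Ciosmak's proof. In fact our inequality (\ref{key}) can be extracted from an intermediate step of that proof, once $f$ is known to be affine along rays. What we add is the use of $f(x)-f(y)$ as an extra Minty coordinate, which turns the inequality into a global chart and makes both rays and localization unnecessary. None of these earlier results is used below. We rely only on Kantorovich duality and the elementary extension of Lipschitz functions.

Section 2 collects the definitions, and Section 3 contains the proof. Section 4, which the proof does not depend on, shows that even for smooth densities all optimal plans may have supports of dimension $n+1$. Two questions are raised in Section 5.

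\section{Preliminaries}

All norms, including those on product spaces, are Euclidean. The least Lipschitz constant of a map $f$ is written $\Lip(f)$.

\begin{definition}
Following \cite{Ng}, the \textbf{stretch set} of a nonconstant Lipschitz map $f:\R^n\to\R^m$ is
$$\mathbf\Gamma(f):=\{(x,y)\in\R^n\times\R^n:\ |f(x)-f(y)|=\Lip(f)\,|x-y|\}.$$
For constant $f$ we let $\mathbf\Gamma(f)$ be the diagonal $\{x=y\}$.
\end{definition}

Some convention for constants is needed, since the displayed formula would give all of $\R^{2n}$. In \cite{Ng} they are tacitly excluded by the normalization $\Lip(f)=1$.

\begin{definition}
A subset of $\R^N$ is \textbf{$k$-rectifiable} if it is covered, with no exceptional null set, by the images of countably many Lipschitz maps $\R^k\to\R^N$.
\end{definition}

\begin{remark}
A $1$-Lipschitz map $G$ from a nonempty set $A\subseteq\R^k$ to $\R^n$ has a Lipschitz extension to $\R^k$. One extends each coordinate $G_i$ by McShane's formula $p\mapsto\inf_{a\in A}\,(G_i(a)+|p-a|)$, see \cite{McShane}.
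\end{remark}

\begin{definition}
A \textbf{Kantorovich potential} for $\mu,\nu\in\mathcal P_1(\R^n)$ is a $1$-Lipschitz function $f:\R^n\to\R$ with $\int f\,d\mu-\int f\,d\nu=\mathcal W_1(\mu,\nu)$.
\end{definition}

Kantorovich duality states that a potential exists for all $\mu,\nu\in\mathcal P_1(\R^n)$ \cite[Theorem 5.10 and Particular Case 5.16]{Villani}.

\section{Main Theorems}

\begin{theorem}[Support theorem, {\cite[Theorem 1]{Ng}}]\label{support}
Let $\mu,\nu\in\mathcal P_1(\R^n)$. For every optimal plan $\pi$ and every Kantorovich potential $f$, the set $\mathbf\Gamma(f)$ is closed, is $(n+1)$-rectifiable, and contains $\supp\pi$. Consequently $\dim_H(\supp\pi)\le n+1$ for every optimal plan $\pi$.
\end{theorem}

As in \cite{Ng}, this is deduced from a statement about Lipschitz maps. Only the case $m=1$ is needed, but the proof is the same for all $m$.

\begin{theorem}[One chart for the stretch set]\label{chart}
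For every Lipschitz map $f:\R^n\to\R^m$, the set $\mathbf\Gamma(f)$ is closed and lies in the image of a single Lipschitz map $\psi:\R^{n+m}\to\R^n\times\R^n$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{support} from Theorem \ref{chart}]
The function $|x-y|-f(x)+f(y)$ is continuous and nonnegative, and its integral against $\pi$ is zero. Hence
\begin{equation}\label{contact}
f(x)-f(y)=|x-y|\qquad\text{for all }(x,y)\in\supp\pi.
\end{equation}
Such a pair either lies on the diagonal or forces $\Lip(f)=1$, and in both cases it belongs to $\mathbf\Gamma(f)$. Now apply Theorem \ref{chart} with $m=1$. The dimension bound follows because a potential exists and Lipschitz maps do not increase Hausdorff dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chart}]
Dividing $f$ by $\Lip(f)$ if it is nonconstant, we may assume that $f$ is $1$-Lipschitz and that
$$\mathbf\Gamma(f)=\{(x,y):\ |f(x)-f(y)|=|x-y|\}.$$
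This set is closed because $f$ is continuous. To a pair $(x,y)$ we attach
$$s:=x+y,\qquad d:=x-y,\qquad r:=f(x)-f(y),$$
and likewise we attach $s',d',r'$ to $(x',y')$. We need one estimate, proved just below.

\begin{lemma}\label{estimate}
For all $(x,y),(x',y')\in\mathbf\Gamma(f)$,
\begin{equation}\label{key}
|d-d'|^2\le|s-s'|^2+|r-r'|^2.
\end{equation}
\end{lemma}

By (\ref{key}), as $(x,y)$ ranges over $\mathbf\Gamma(f)$, the rule $G(s,r):=d$ gives a well defined $1$-Lipschitz map on a subset of $\R^{n+m}$. Extend $G$ to a Lipschitz map $\R^{n+m}\to\R^n$ and put
$$\psi(s,r):=\left(\frac{s+G(s,r)}2,\ \frac{s-G(s,r)}2\right).$$
Then $\psi$ is Lipschitz, and $\psi\bigl(x+y,f(x)-f(y)\bigr)=(x,y)$ for every $(x,y)\in\mathbf\Gamma(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{estimate}]
Write $r+r'=\bigl(f(x)-f(y')\bigr)+\bigl(f(x')-f(y)\bigr)$. Since $|a+b|^2\le2|a|^2+2|b|^2$ and $f$ is $1$-Lipschitz,
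$$|r+r'|^2\le2|x-y'|^2+2|x'-y|^2=|d+d'|^2+|s-s'|^2.$$
The equality is the parallelogram law for $x-y'$ and $x'-y$, whose sum is $d+d'$ and whose difference is $s-s'$. Since $|d|=|r|$ and $|d'|=|r'|$, the parallelogram law also gives
$$|d+d'|^2+|d-d'|^2=|r+r'|^2+|r-r'|^2.$$
Adding the two displays and cancelling yields (\ref{key}).
\end{proof}

\begin{remark}
By (\ref{contact}), $r=|x-y|$ on the support of an optimal plan. Thus (\ref{key}) says that a segment along which mass is moved is determined, in a Lipschitz way, by its midpoint and its length. These are the $n+1$ parameters in Theorem \ref{support}.
\end{remark}

\section{Sharpness of Theorem \ref{support}}

An optimal plan with $(n+1)$-dimensional support is exhibited in \cite[Section 4]{Ng}. Question 1 of that paper asks whether smooth, compactly supported densities always admit \textit{some} optimal plan whose support has dimension at most $n$. For $n\ge2$ they do not.

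\begin{proposition}\label{sharp}
For $n\ge2$ there are probability measures $\mu,\nu$ with densities in $C_c^\infty(\R^n)$ such that $\dim_H(\supp\pi)=n+1$ for every optimal plan $\pi$.
\end{proposition}

\begin{proof}
Write points of $\R^n$ as $(z,t)\in\R^{n-1}\times\R$. Let $K\subset\R^{n-1}$ be a compact set with empty interior and positive Lebesgue measure. Put $Q:=K\times[2,3]\times[-3,-2]$, and take a sequence $(z_k,a_k,b_k)_{k\ge1}$ in $Q$ that has every point of $Q$ as a subsequential limit.

Choose inductively pairwise disjoint closed balls $B_k\subset\{z:|z-z_k|<1/k\}\setminus K$ of positive radius. This is possible because the finitely many earlier balls miss a neighbourhood of $z_k\in K$, and $K$ is nowhere dense. Choose smooth functions $\phi_k\ge0$, not identically zero, supported in $B_k\times[-1/k,1/k]$ and satisfying $\|\phi_k\|_{C^k}\le2^{-k}$. The functions
$$\sum_k\phi_k(z,t-a_k)\qquad\text{and}\qquad\sum_k\phi_k(z,t-b_k)$$
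are smooth and compactly supported, and they have the same positive integral. Dividing by this integral gives the densities of $\mu$ and $\nu$. The $k$-th summands are supported in
$$U_k:=B_k\times[a_k-\tfrac1k,a_k+\tfrac1k]\qquad\text{and}\qquad V_k:=B_k\times[b_k-\tfrac1k,b_k+\tfrac1k]$$
respectively.

Let $f(z,t):=t$. Translating the $k$-th summand of $\mu$ downward by $a_k-b_k$, for each $k$, gives a plan of cost $\int f\,d\mu-\int f\,d\nu$. No plan costs less, since $f$ is $1$-Lipschitz. So $f$ is a Kantorovich potential, and by (\ref{contact}) every optimal plan $\pi$ preserves the coordinate $z$. The balls $B_k$ are disjoint and $\nu$ is concentrated on $\bigcup_jV_j$, so
$$\pi(U_k\times V_k)=\mu(U_k)>0.$$
Hence $\supp\pi$ contains a point within $2/k$ of $((z_k,a_k),(z_k,b_k))$ for each $k$. Being closed, it contains
$$\{((z,a),(z,b)):\ (z,a,b)\in Q\}.$$
This is a bi-Lipschitz copy of $Q$, which has positive Lebesgue measure in $\R^{n+1}$. Thus $\dim_H(\supp\pi)\ge n+1$, and Theorem \ref{support} gives equality.
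\end{proof}

\section{Further Questions}

The densities in Proposition \ref{sharp} consist of infinitely many bumps, and the lower bound on the dimension comes from their accumulation. This suggests a restricted form of Ng's first question.

\textbf{Question 1:} Suppose that $\mu$ and $\nu$ have smooth densities, each positive exactly on the interior of a convex body. Must some optimal plan have support of Hausdorff dimension $n$?

The parallelogram law ties our proof to the Euclidean norm, and some hypothesis on the norm is necessary. For the $\ell^1$ norm, the stretch set of $f(x)=x_1+\dots+x_n$ contains the open set of pairs with $x_i>y_i$ for all $i$.

\textbf{Question 2:} For which norms on $\R^n$ does the stretch set of every real valued Lipschitz function lie in a single Lipschitz image of $\R^{n+1}$?

\end{document}
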